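# Learning and Convergence to Nash in Ordinal Potential Games with Continua of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the payoff-based learning process of Bervoets, Bravo and Faure for games with continuous action sets. In ordinal potential games it is known to converge to a Nash equilibrium when the stationary points of its mean dynamics are isolated. This condition fails in the public good game as soon as the network has one link. We show that it is not needed in analytic ordinal potential games: almost surely, every limit point of a bounded run is a Nash equilibrium. If the potential also has a negative second derivative in each action, the run converges to a single equilibrium. Analyticity cannot be weakened to smoothness. We also show that bipartite networks are no obstacle to stability. In local aggregate games, under mild conditions, the limit is stable from every initial condition and on every network that has no isolated pair of players. An example shows that this exception is necessary.

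## 1 Introduction

This paper asks whether agents who observe only their own payoffs learn to play Nash when the game has continua of stationary profiles. The learning rule is that of Bervoets, Bravo and Faure (2016), henceforth BBF. In each round, all agents try a small move in a random direction. Each then adjusts his action in proportion to the payoff change he has observed. The adjustment is also proportional to his current action, which keeps actions positive.

This dampening creates stationary points that are not equilibria: an agent who plays zero stays there even if he would gain by moving. In ordinal potential games, Theorem 4 of BBF shows that the process approaches the set of stationary points. It gives convergence to Nash only if these points are isolated. Yet in their public good and Cournot examples, every link of the network produces a segment of stationary points. The process might then drift forever, returning again and again to profiles at which someone wants to deviate.

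Our main result, Theorem 2, excludes this. It requires only that the game be analytic near those stationary points that are neither isolated nor Nash. The reason is that each partial derivative of the potential can decrease only by a finite total amount along a run. An inactive agent who wants to deviate infinitely often must therefore want to deviate from some time on, and his action then grows. Under a nondegeneracy condition, which every exact potential satisfies, the process converges to a single equilibrium.

Our second result concerns stability. BBF exclude unstable equilibria on non-bipartite networks, and observe that on bipartite ones the leading noise term can vanish in the unstable direction. That term is unchanged when all agents reverse their explorations. Comparing a round with its reversal therefore isolates a much smaller, second-order term, and we show that this term suffices to escape.

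For local aggregate games, the two results together give convergence to a single stable equilibrium.

**Related Literature**

The published version of BBF (Bervoets et al., 2020) keeps an isolation assumption for this class of games. Barakat (2026) obtains convergence to the Nash set in ordinal potential games, and to a point when that set is finite. His rule is different: it uses projections and comparisons at a fixed profile of the opponents. Bervoets and Faure (2020) treat continua of equilibria for the deterministic best-response dynamics in the public good game.

Łojasiewicz's inequality is a standard route to convergence; see Absil et al. (2005) and, for stochastic algorithms, Tadić (2015) and Benaïm (2016). Our Lemma 4 is a version of their argument. These works need a gradient field, or an angle condition between the field and the gradient of a Lyapunov function. An ordinal potential supplies neither. Our substitute, inequality (6), is the main new step. Its proof adapts the inequality of Glaeser (1963) for nonnegative functions. We also use a variant of the square-root coordinates of Akin (1979).

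Anagnostides et al. (2026) show that continuous-time Euclidean follow-the-regularized-leader converges for analytic objectives but not for all smooth ones. Proposition 1 transfers the mechanism of their counterexample to the present random process, with strictly concave payoffs. It uses a spiral of the kind found in Palis and de Melo (1982).

Finally, Pemantle (1990) and Brandière and Duflo (1996) exclude unstable points when the leading noise excites an unstable direction. Qiu et al. (2026) drop this requirement when the initial condition has a density. We use their path-dependent change of variables, but Theorem 1 holds for every initial condition.

Section 2 presents the model and Section 3 treats general games. Sections 4 and 5 deal with ordinal potential games and local aggregate games. Proofs are collected in the appendix.

## 2 The model

**The Game**

There are $N$ players, and action profiles lie in $X=[0,\infty)^N$. We write $\partial_i$ for $\partial/\partial x_i$, and $g_i=\partial_iu_i$ for the marginal payoff of player $i$. He is *active* at $x$ if $x_i>0$. The following is assumed throughout.

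**Hypothesis 1** *Each payoff $u_i$ extends to a $C^2$ function on $\mathbb R^N$, and $\partial_{ii}u_i<0$ on $X$.*

**The Learning Process**

Fix $n_0\ge1$ and put $\gamma_n=1/(n+n_0)$. Let $\epsilon_0,\epsilon_1,\dots$ be independent and uniform on $\{-1,1\}^N$, and let $\mathcal F_n=\sigma(\epsilon_k:k<n)$. From a given $x_0\in(0,\infty)^N$, the process is $x_{n+1}=T_n(x_n,\epsilon_n)$, where

$$T_n^i(x,\epsilon)=x_i\big(1+\epsilon_i\,[u_i(x+\gamma_n\epsilon)-u_i(x)]\big).$$

We write $x_n^i$ for the coordinates of $x_n$, and $\mathcal L$ for the set of limit points of $(x_n)$. As in Bervoets et al. (2020), convergence is studied for bounded runs, that is, on the event

$$B=\{x_n\in(0,\infty)^N\text{ for all }n,\ \sup_n\|x_n\|<\infty\}.$$

We call the process *normalized* if the payoffs are $1$-Lipschitz on $X$ for the sup norm, $n_0\ge2$, and $x_0^i>1$ for all $i$. These are the conditions under which BBF prove positivity.

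**Lemma 1** *In a normalized process all actions are positive. If in addition there is $R$ such that $g_i\le0$ on $\{x\in X:x_i\ge R\}$ for every $i$, then $\mathbb P(B)=1$.*

**Stability concepts**

The mean dynamics is $\dot x=G(x)$, with $G_i(x)=x_ig_i(x)$. Let $Z$ be the set of zeroes of $G$ in $X$. The set of Nash equilibria is

$$NE=\{p\in Z: g_i(p)\le0\text{ for all }i\}.$$

The points of $OZ=Z\setminus NE$ are the *other zeroes*. "Isolated" always means isolated in $Z$. A zero $p$ is *linearly unstable* if $DG(p)$ has an eigenvalue with positive real part. Otherwise it is *stable*, as in Theorem 7 of BBF.

**Example 1** In the public good game of Bramoullé and Kranton (2007),

$$u_i(x)=b\Big(x_i+\sum_{j\sim i}x_j\Big)-cx_i,$$

where $j\sim i$ denotes a link, $b$ is $C^2$, $b''<0$, and $b'(r)=c>0$ for some $r>0$. For each link $i\sim j$, the profiles with $x_i+x_j=r$ and all other actions zero form a segment in $Z$. On the square, these segments consist of other zeroes. The square also has the unstable equilibrium $(r/3,r/3,r/3,r/3)$, at which the noise condition of BBF fails (their Remark 8).

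## 3 General results

Our first lemma relates the process to its mean dynamics.

**Lemma 2** *Almost surely on $B$, the set $\mathcal L$ is compact and connected, and the following hold.*

*(i) For every $f$ of class $C^2$ near $\mathcal L$, as $n\to\infty$ and uniformly in $m\ge n$,*

$$f(x_m)-f(x_n)=\sum_{k=n}^{m-1}\gamma_k\langle\nabla f,G\rangle(x_k)+O(n^{-1/4}).\tag{1}$$

*(ii) $\min_{\mathcal L}g_i\le0$ for every $i$. If $(x_n)$ converges, its limit is a Nash equilibrium.*

We next identify the only unstable equilibria that can be limits of the process.

**Definition 1** *A Nash equilibrium $p$ is* resonant *if there are $\lambda>0$ and a nonzero $\omega\in\mathbb R^N$, vanishing on inactive players, such that at $p$:*

- *(R0) $p_i\sum_j\omega_j\,\partial_{ij}u_j=\lambda\omega_i$ for all $i$;*
- *(R1) $\omega_i\,\partial_ju_i+\omega_j\,\partial_iu_j=0$ for all $i\ne j$;*
- *(R2) $p_i\big(\partial_{ii}u_i-\sum_{j\ne i}\partial_{jj}u_i\big)=2\lambda$ whenever $\omega_i\ne0$;*
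- *(R3) $\omega_i\,\partial_{jk}u_i+\omega_j\,\partial_{ik}u_j+\omega_k\,\partial_{ij}u_k=0$ for all distinct $i,j,k$.*

Condition (R0) describes an unstable direction, and (R1) says that the leading noise vanishes in that direction. Conditions (R2) and (R3) say that the second-order noise vanishes there too.

**Theorem 1** *For every game and every initial condition,*

$$\mathbb P\big(x_n\text{ converges to some linearly unstable, non-resonant Nash equilibrium}\big)=0.$$

These equilibria may lie on the boundary or form a continuum. If the pairs with $\partial_ju_i(p)\,\partial_iu_j(p)>0$ form a connected non-bipartite graph, then (R1) alone forces $\omega=0$. This is the case treated in Theorem 3 of BBF. Condition (R2) immediately gives a criterion that involves neither the network nor the signs of the externalities.

**Corollary 1** *Suppose that $\sum_{j\ne i}\partial_{jj}u_i\ge\partial_{ii}u_i$ on $X$ for all $i$. This holds, for instance, if payoffs are affine in each opponent's action. Then almost surely the process does not converge to a linearly unstable Nash equilibrium.*

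## 4 Ordinal Potential Games

### 4.1 Definitions

Following BBF, the game is an *ordinal potential game* (OPG) if there is a function $P$ such that

$$\operatorname{sgn}g_i(x)=\operatorname{sgn}\partial_iP(x)\qquad\text{for all }i\text{ and all }x\in X,\tag{2}$$

where $\operatorname{sgn}0=0$. We take $P$ of class $C^2$ near $X$.

**Definition 2** *A zero $p$ is* tame *if $P$ is real analytic near $p$ and there are $c>0$ and an integer $k\ge1$ such that, for all $i$,*

$$|g_i|\ge c\,|\partial_iP|^k\quad\text{on }X\text{ near }p.\tag{3}$$

*It is* nondegenerate *if $\partial_{ii}P(p)<0$ for every $i$ with $g_i(p)=0$.*

Inequality (3) is automatic when $P$ and the $g_i$ are analytic near $p$; see Appendix A.3. For an exact or weighted potential, both (3) and nondegeneracy are automatic. Nondegeneracy concerns only the diagonal of the Hessian, so it allows continua of equilibria.

### 4.2 Results on OPGs

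**Theorem 2** *Consider an OPG and any initial condition. The following hold almost surely on $B$.*

*a) $P(x_n)$ converges and $\mathcal L\subset Z$.*

*b) If every non-isolated other zero is tame, then $\mathcal L\subset NE$.*

*c) If every non-isolated zero is tame and nondegenerate, then $(x_n)$ converges to a Nash equilibrium.*

Part a) is essentially Theorem 4a) of BBF, and parts b) and c) are new. When all zeroes are isolated, the hypothesis of c) is empty, and we recover their Theorem 4b) for $C^2$ potentials.

**Corollary 2** *In an OPG whose payoffs and potential are analytic near $X$, we have $\mathcal L\subset NE$ almost surely on $B$. If also $\partial_{ii}P<0$ on $Z$ for all $i$, the process converges to a Nash equilibrium almost surely on $B$.*

**Remark 1** The angle condition $\langle\nabla P,G\rangle\ge c\|\nabla P\|\|G\|$ can fail in an analytic OPG, even in the interior. Take

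$$u_1=P=-\tfrac12(x_1-1)^2-\tfrac14(x_2-x_1)^4,\qquad u_2=-\tfrac12(x_2-x_1)^2.$$

Where $g_1=t^2$ and $g_2=t$, the left side has order $t^4$ and the right side has order $t^3$.

The hypothesis of b) cannot be replaced by smoothness.

**Proposition 1** *For every $n_0$ there are a six-player game with identical, $1$-Lipschitz, $C^\infty$ payoffs satisfying Hypothesis 1, and an initial condition with all $x_0^i>1$, such that*

$$\mathbb P\big(B\cap\{\mathcal L\subset OZ\}\big)\ge1/2.$$

Theorem 1 of the 2016 draft asserts that $\mathbb P(\mathcal L\subset OZ)=0$ in every game. By Proposition 1 it needs a further hypothesis, and we do not use it.

## 5 Local aggregate games

Let $\delta_{ij}=\delta_{ji}$ be real weights with $\delta_{ii}=0$. Players $i$ and $j$ are linked when $\delta_{ij}\ne0$. Put $y_i(x)=\sum_j\delta_{ij}x_j$ and $\Lambda_i=[0,\infty)\times y_i(X)$.

**Definition 3** *The game is a* strict local aggregate game *if $u_i(x)=v_i(x_i,y_i(x))$ with $v_i$ of class $C^2$, and either $\partial_{12}v_i>0$ on $\Lambda_i$ for all $i$, or $\partial_{12}v_i<0$ on $\Lambda_i$ for all $i$. It has* analytic best responses *if the curve $\{\partial_1v_i=0\}$ is an analytic submanifold near each of its points in $\Lambda_i$.*

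Best responses are analytic if the $v_i$ are analytic. They are also analytic in Example 1, for any $b$, since the curve is then a line.

**Theorem 3** *Consider a strict local aggregate game with analytic best responses, and any initial condition.*

*a) Almost surely on $B$, the process converges to a Nash equilibrium.*

*b) Suppose that no connected component of the network has exactly two players. Suppose also that at every Nash equilibrium, $\partial_2v_i\ne0$ for each active player $i$ who belongs to a triangle. Then the limit is almost surely stable.*

The condition on $\partial_2v_i$ is empty on bipartite networks. By Corollary 1, both conditions of b) can be dropped when each $v_i$ is affine in the aggregate. This covers the Cournot game of BBF and the game of Ballester et al. (2006) on every network.

For public goods, stability has a simple meaning.

**Corollary 3** *In Example 1 on any connected network, the process converges almost surely on $B$ to a Nash equilibrium whose active players form disjoint cliques, with no links between different cliques. If the process is normalized, then $\mathbb P(B)=1$.*

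On the square, the limit is therefore $(r,0,r,0)$ or $(0,r,0,r)$.

In general, the exception for pairs in Theorem 3 cannot be removed.

**Proposition 2** *There is an analytic two-player strict local aggregate game, with positive externalities, in which every normalized process with $x_0^1=x_0^2$ converges almost surely to a linearly unstable interior equilibrium.*

## 6 Conclusion

In analytic ordinal potential games, continua of stationary points do not prevent agents from learning to play Nash. In local aggregate games, bipartite networks do not prevent them from selecting a stable equilibrium. One question remains open. When an analytic ordinal potential is degenerate, we prove that every limit point is an equilibrium, but not that there is only one limit point.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In pathwise arguments they may depend on the realization.

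### A.1 Proof of results of Section 2

**Proof of Lemma 1.** Put $a_n^i=x_{n+1}^i/x_n^i-1$. If all coordinates of $x_n$ exceed $\gamma_n$, the explored profile is in $X$ and $|a_n^i|\le\gamma_n$. By induction,

$$x_n^i\ge x_0^i\,\frac{n_0-1}{n+n_0-1}>\gamma_n.$$

If $x_n^i\ge R+1$, averaging first over player $i$'s sign gives $\mathbb E(a_n^i\mid\mathcal F_n)\le0$. The martingale with increments $a_n^i-\mathbb E(a_n^i\mid\mathcal F_n)$ is bounded in $L^2$, so its paths are almost surely bounded. Since $\log(1+a)\le a$, the gain of $\log x_n^i$ during any stretch of time spent above $R+1$ is at most twice that bound. Each such stretch starts at or below $\max(x_0^i,2R+2)$. ∎

### A.2 Proof of results of Section 3

**Proof of Lemma 2.** On $B$, Taylor's formula gives

$$\frac{x_{n+1}^i}{x_n^i}=1+\gamma_n\big(g_i(x_n)+\zeta_n^i\big)+O(\gamma_n^2),\qquad \zeta_n^i=\epsilon_n^i\sum_{j\ne i}\epsilon_n^j\,\partial_ju_i(x_n).$$

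The increments of $(x_n)$ tend to zero, so $\mathcal L$ is compact and connected.

For each integer $R$, the series $\sum_n n^{1/4}\gamma_n\zeta_n^i\mathbf 1_{\|x_n\|\le R}$ is a martingale bounded in $L^2$. So is the same series with an extra factor $x_n^i$. We work on the almost sure event where all these series converge. Summation by parts then gives, on $B$,

$$r_n:=\sum_{k\ge n}\big(x_{k+1}-x_k-\gamma_kG(x_k)\big)=O(n^{-1/4}).$$

It also shows that $\log x_n^i-\sum_{k<n}\gamma_kg_i(x_k)$ converges.

The sequence $\hat x_n=x_n+r_n$ satisfies $\hat x_{n+1}-\hat x_n=\gamma_nG(x_n)$. Hence, for large $n$,

$$f(\hat x_{n+1})-f(\hat x_n)=\gamma_n\langle\nabla f,G\rangle(x_n)+O(n^{-5/4}).$$

Summing proves (1).

If $g_i>0$ on $\mathcal L$, then $\log x_n^i\to\infty$, which is impossible on $B$. Finally, if $x_n\to p$, applying (1) to the coordinates gives $G(p)=0$. Since all $g_i(p)\le0$, we get $p\in NE$. ∎

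**Proof of Theorem 1.** Let $p$ be a linearly unstable, non-resonant equilibrium, and put $J=DG(p)$. We construct an open ball $V$ around $p$ such that

$$\mathbb P(x_n\in V\text{ for all large }n)=0.$$

Countably many such balls cover all these equilibria, so this proves the theorem.

Write $\mathbb R^N=E^u\oplus E^{cs}$ for the $J$-invariant splitting given by the eigenvalues with positive and with nonpositive real part.

*Step 1: two explorations that separate.* We claim that there are sign vectors $\epsilon,\epsilon'$, an exponent $l\in\{1,2\}$ and a vector $d\notin E^{cs}$ such that

$$\gamma_n^{-l}\big(T_n(x,\epsilon)-T_n(x,\epsilon')\big)\to d\qquad\text{as }(x,n)\to(p,\infty).\tag{4}$$

Define

$$H_i(x,\epsilon)=x_i\epsilon_i\langle\nabla u_i(x),\epsilon\rangle,\qquad K_i(\epsilon)=p_i\epsilon_i\langle D^2u_i(p)\epsilon,\epsilon\rangle.$$

The average of $H(x,\epsilon)$ over $\epsilon$ is $G(x)$, which vanishes at $p$. So if some $H(p,\epsilon)$ lies outside $E^{cs}$, some difference $H(p,\epsilon)-H(p,\epsilon')$ does too, and (4) holds with $l=1$.

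If some $K(\epsilon)$ lies outside $E^{cs}$, then (4) holds with $l=2$ and $\epsilon'=-\epsilon$, because

$$T_n^i(x,\epsilon)-T_n^i(x,-\epsilon)=x_i\epsilon_i\big[u_i(x+\gamma_n\epsilon)+u_i(x-\gamma_n\epsilon)-2u_i(x)\big].$$

Suppose now that all $H(p,\epsilon)$ and $K(\epsilon)$ lie in $E^{cs}$. Let $S$ be the set of active players. For $i\notin S$, row $i$ of $J$ vanishes except for its diagonal entry $g_i(p)\le0$. Thus $\mathbb R^S$ is invariant, and $J_S=(p_i\partial_{ij}u_i)_{i,j\in S}$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$.

Let $w\in\mathbb C^S$ be a left eigenvector for $\lambda$. It annihilates $E^{cs}\cap\mathbb R^S$, which contains every $H(p,\epsilon)$ and $K(\epsilon)$. Put $\omega_i=p_iw_i$ on $S$ and $\omega_i=0$ elsewhere. The eigenvector equation is then (R0).

The products of distinct signs are linearly independent functions on $\{-1,1\}^N$. So all their coefficients in $\sum_iw_iH_i(p,\epsilon)$ and $\sum_iw_iK_i(\epsilon)$ vanish. In the first sum, the coefficient of $\epsilon_i\epsilon_j$ gives (R1). In the second, the coefficient of $\epsilon_i\epsilon_j\epsilon_k$ gives (R3). By (R0), the coefficient of $\epsilon_i$ in the second sum is, for $i\in S$,

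$$\omega_i\sum_j\partial_{jj}u_i+2\sum_{j\ne i}\omega_j\partial_{ij}u_j=\omega_i\Big(\frac{2\lambda}{p_i}-\partial_{ii}u_i+\sum_{j\ne i}\partial_{jj}u_i\Big).$$

This gives (R2), and shows that $\lambda$ is real. Replacing $\omega$ by its real or imaginary part, we find that $p$ is resonant. This contradiction proves the claim.

*Step 2: an expanding cone.* Choose $a>0$ and an inner product for which the splitting is orthogonal, $\langle Jv,v\rangle\ge4a|v|^2$ on $E^u$, and $\langle Jv,v\rangle\le a|v|^2$ on $E^{cs}$. Choose $\sigma\in(0,1)$ so that $q(v)=|v_u|^2-\sigma|v_{cs}|^2$ is positive at $d$. Then

$$Dq(v)Jv\ge4a\,q(v)+2a\sigma|v|^2.$$

Consequently, for all small $\gamma>0$, all matrices $J'$ close enough to $J$, and all $v$,

$$q(v+\gamma J'v)\ge(1+4a\gamma)\,q(v).$$

*Step 3: one of the two continuations leaves.* Put $A(\epsilon)=D_xH(p,\epsilon)$, whose average is $J$. Since payoffs are $C^2$,

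$$D_xT_n(x,\epsilon)=I+\gamma_n\big(A(\epsilon)+o(1)\big)\qquad\text{as }(x,n)\to(p,\infty).$$

Fix a small $\kappa>0$. Choose $V$ and a large $n_1$ so that, for $x\in V$ and $n\ge n_1$, this $o(1)$ and the error in (4) have norm at most $\kappa$.

The martingale tails $M_n=\sum_{k\ge n}\gamma_k(A(\epsilon_k)-J)$ tend to zero almost surely. So the events $E_n=\{\sup_{k\ge n}\|M_k\|\le\kappa\}$ have probability tending to one. Note that $E_n$ depends only on $(\epsilon_k)_{k\ge n}$.

Take $n\ge n_1$, $x\in V$ and a realization of $(\epsilon_k)_{k>n}$ in $E_{n+1}$. Continue both $T_n(x,\epsilon)$ and $T_n(x,\epsilon')$ with these same signs, and suppose that both orbits stay in $V$. Their difference $d_k$ satisfies

$$d_{k+1}=\big(I+\gamma_k(A(\epsilon_k)+R_k)\big)d_k,\qquad\|R_k\|\le\kappa.$$

Then $\tilde d_k=(I+M_k)d_k$ satisfies $\tilde d_{k+1}=\tilde d_k+\gamma_kJ_k\tilde d_k$, where

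$$J_k=\big(J+R_k+M_{k+1}(A(\epsilon_k)+R_k)\big)(I+M_k)^{-1}=J+O(\kappa).$$

The constant in $O(\kappa)$ depends only on the game and $p$. For $\kappa$ small, (4) gives $q(\tilde d_{n+1})>0$, and Step 2 gives $q(\tilde d_k)\to\infty$. This is impossible because $V$ is bounded. So at least one of the two orbits leaves $V$.

*Step 4: conclusion.* Let $\Gamma_m=\{x_n\in V\text{ for all }n\ge m\}$. By Step 3 and the independence of the signs, for $n\ge\max(m,n_1)$,

$$\mathbb P(\Gamma_m\mid\mathcal F_n)\le1-2^{-N}\,\mathbb P(E_{n+1}).$$

By Lévy's zero-one law, the left side tends almost surely to $\mathbf 1_{\Gamma_m}$. Hence $\mathbb P(\Gamma_m)=0$ for every $m$. ∎

### A.3 Proof of results of Section 4

We use two inequalities of Łojasiewicz (see Bierstone and Milman, 1988, Section 6).

- **(Ł1)** If $Q$ is analytic near $y_0$, there are $\theta\in(0,1)$ and $C$ such that $|Q(y)-Q(y_0)|^\theta\le C\|\nabla Q(y)\|$ near $y_0$.
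- **(Ł2)** If $f$ and $h$ are analytic near a compact box, and every zero of $f$ in the box is a zero of $h$, then $|f|\ge c|h|^k$ on the box, for some $c>0$ and integer $k\ge1$.

By (2) and (Ł2), a zero is tame whenever $P$ and the $g_i$ are analytic near it. Corollary 2 therefore follows from Theorem 2.

On $X$, define

$$D=\langle\nabla P,G\rangle=\sum_jx_j\,|g_j|\,|\partial_jP|.$$

This function is nonnegative and vanishes exactly on $Z$.

**Lemma 3** *Let $p$ be a tame zero. There are $\theta\in(0,1)$ and $C$ such that, on $X$ near $p$ and for all $i$,*

$$|P-P(p)|^\theta\le C\sqrt D,\tag{5}$$

$$\langle\nabla\partial_iP,G\rangle\ge-C\sqrt D.\tag{6}$$

*If $p$ is nondegenerate, then also*

$$G_i\le C\sqrt D.\tag{7}$$

**Proof.** Write $h_j=|\partial_jP|$ and take $k$ from (3). We first show that $|g_j|\ge c\,x_j^{1-1/k}h_j$ on $X$ near $p$. This is clear if $g_j(p)\ne0$.

Suppose $g_j(p)=0$. By Hypothesis 1, $g_j(\cdot,x_{-j})$ has a unique zero $\bar x_j$ near $p_j$, and $|g_j(x)|$ is comparable to $|x_j-\bar x_j|$. There are two cases.

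- If $\bar x_j\ge0$, then $\partial_jP(\bar x_j,x_{-j})=0$ by (2). So $h_j\le C|x_j-\bar x_j|\le C|g_j|$, which suffices.
- If $\bar x_j<0$, then $|g_j|\ge cx_j$. With (3), this gives $|g_j|=|g_j|^{1-1/k}|g_j|^{1/k}\ge c\,x_j^{1-1/k}h_j$.

It follows that

$$D\ge c\sum_jx_j^{2-1/k}h_j^2.\tag{8}$$

*Proof of (5).* The function $Q(y)=P(y_1^{2k},\dots,y_N^{2k})$ is analytic near $(p_j^{1/(2k)})_j$. At $y_j=x_j^{1/(2k)}$, the sum in (8) equals $\|\nabla Q(y)\|^2/(4k^2)$. Apply (Ł1).

*Proof of (6).* Fix $j$ with $g_j(x)\ne0$, and let $s$ be the sign of $g_j(x)$. Put $t=c\min(|g_j(x)|,\sqrt{h_j(x)})>0$, and let $e_i$ be the $i$th basis vector. For $c$ small, independently of $x$, the point $x+te_i$ is near $p$ and $g_j$ still has sign $s$ there. This point lies in $X$, so (2) and Taylor's formula give

$$0<s\,\partial_jP(x+te_i)\le h_j+t\,s\,\partial_{ij}P(x)+Ct^2.$$

Multiplying by $|g_j|/t$, we obtain

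$$g_j\,\partial_{ij}P\ge-\frac{|g_j|h_j}{t}-C|g_j|t\ge-C\big(h_j+|g_j|\sqrt{h_j}\big).$$

The final bound also holds when $g_j(x)=0$. Now multiply by $x_j$ and sum over $j$. By (8), $x_jh_j\le C\sqrt D$. Moreover,

$$x_j|g_j|\sqrt{h_j}=\sqrt{x_j|g_j|}\,\sqrt{x_j|g_j|h_j}\le C\sqrt D.$$

This proves (6).

*Proof of (7).* Only points with $g_i(x)>0$ matter, and we claim that $g_i\le C\,\partial_iP$ at such points. This is clear if $g_i(p)\ne0$. Otherwise $\bar x_i>x_i\ge0$, so $\partial_iP(\bar x_i,x_{-i})=0$. Nondegeneracy then gives $\partial_iP(x)\ge c(\bar x_i-x_i)\ge c\,g_i(x)$. In both cases, $G_i^2\le Cx_ig_i\,\partial_iP\le CD$. ∎

From now on, fix a realization in $B$ for which the conclusions of Lemma 2 hold.

**Proof of Theorem 2a).** Apply (1) to $P$. Since $D\ge0$ and $P(x_n)$ is bounded, $\sum_n\gamma_nD(x_n)$ is finite and $P(x_n)$ tends to a limit $P^*$. Moreover,

$$S_n:=\sum_{k\ge n}\gamma_kD(x_k)=P^*-P(x_n)+O(n^{-1/4}).\tag{9}$$

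Suppose $D(p)>0$ for some $p\in\mathcal L$. We have $\|x_{k+1}-x_k\|\le C\gamma_k$. So after each visit close to $p$, the process stays in $\{D\ge D(p)/2\}$ for rounds whose steps $\gamma_k$ add up to at least a fixed positive amount. This contradicts $S_n\to0$. ∎

**Lemma 4** *Let $K\subset\mathcal L$ be a compact set of tame zeroes. It has a neighborhood $U$ such that (5) and (6) hold on $U\cap X$ with common constants, and*

$$\sum_n\gamma_n\sqrt{D(x_n)}\,\mathbf 1_{x_n\in U}<\infty.$$

**Proof.** We have $P=P^*$ on $K$. Cover $K$ by finitely many bounded neighborhoods from Lemma 3, and take the largest exponent $\theta$. By (5) and (9), for large $n$ with $x_n\in U$,

$$S_n^\theta\le C\big(\sqrt{D(x_n)}+n^{-\theta/4}\big).$$

The indices with $\sqrt{D(x_n)}\le n^{-\theta/4}$ contribute a finite sum. For the others, $0<S_n^\theta\le C\sqrt{D(x_n)}$, and therefore

$$\gamma_n\sqrt{D(x_n)}=\frac{S_n-S_{n+1}}{\sqrt{D(x_n)}}\le C\,\frac{S_n-S_{n+1}}{S_n^\theta}\le\frac{C}{1-\theta}\big(S_n^{1-\theta}-S_{n+1}^{1-\theta}\big).$$

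Since $(S_n)$ is nonincreasing, these terms are summable. ∎

**Proof of Theorem 2b) and c).** If $\mathcal L$ is a single point, Lemma 2 gives both conclusions. Otherwise, since $\mathcal L$ is connected, it consists of non-isolated zeroes.

For b), suppose that $\mathcal L$ contains an other zero $p$. Then $\partial_iP(p)=3\eta$ for some $i$ and some $\eta>0$. The compact set $K=\mathcal L\cap\{\partial_iP\ge\eta\}$ consists of non-isolated other zeroes, which are tame. Take $U$ from Lemma 4.

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,2\eta]$ and $\chi(3\eta)=1$. Put $f=\chi(\partial_iP)$. This function is smooth near $K$ and vanishes near every point of $\mathcal L\setminus K$. For large $n$, either $x_n\in U$ or $\partial_iP(x_n)<2\eta$. So (6) gives

$$\langle\nabla f,G\rangle(x_n)\ge-C\sqrt{D(x_n)}\,\mathbf 1_{x_n\in U}.$$

By (1) and Lemma 4, $\inf_{m\ge n}f(x_m)\ge f(x_n)-o(1)$. Hence the bounded sequence $f(x_n)$ converges, and $f$ is constant on $\mathcal L$. But $f(p)=1$, while Lemma 2(ii) and (2) give a point of $\mathcal L$ where $f=0$. This contradiction proves b).

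For c), apply Lemma 4 with $K=\mathcal L$, which gives $\sum_n\gamma_n\sqrt{D(x_n)}<\infty$. By compactness, (7) holds on $X$ near $\mathcal L$ with a common constant. Then (1) gives $\sup_{m\ge n}x_m^i\le x_n^i+o(1)$. Each coordinate therefore converges, and the limit is Nash by Lemma 2. ∎

The proof of Theorem 2 uses $P$ only in a neighborhood of $\mathcal L$. We rely on this in Appendix A.4.

**Proof of Proposition 1.** Four players will spiral slowly towards a circle. At each point of the circle, one of two further players wants to become active, but each of these two has a negative marginal payoff on average.

*The game.* Use polar coordinates $(r,\vartheta)$ for $z\in\mathbb R^2$, and put $\rho=r-1$. Let $F$ be smooth and $2\pi$-periodic, with $F(\psi)=e^\psi(1+\psi^2)$ for $|\psi|\le1$. Define the smooth function

$$W(z)=-e^{-1/\rho}F(1/\rho-\vartheta)\ \text{ for }r>1,\qquad W(z)=0\ \text{ for }r\le1.$$

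We lift $\vartheta$ to $\mathbb R$ along paths and put $\psi=1/\rho-\vartheta$. Where $|\psi|\le1$, we have $W=-e^{-\vartheta}(1+\psi^2)$.

Choose smooth functions $h_5,h_6\le1$ on the plane such that $\max(h_5,h_6)=1$ on the unit circle, and each equals $-48e^8$ on some sector of angle $1$ of the annulus $1\le r\le2$.

For $\xi\in(0,\infty)^4\times\mathbb R^2$, set

$$s_1=\xi_1+\xi_2,\quad s_2=\xi_3+\xi_4,\quad z_1=\arcsin\frac{\xi_1-\xi_2}{s_1},\quad z_2=\arcsin\frac{\xi_3-\xi_4}{s_2}.$$

Let $\Omega$ be the compact set where $s_1,s_2\in[\frac12,\frac32]$, $|z|\le\frac54$ and $\xi_5,\xi_6\in[0,1]$. Let $\chi$ be a smooth function, compactly supported in $(0,\infty)^4\times\mathbb R^2$ and equal to $1$ near $\Omega$. With $\beta(t)=-\frac18\sqrt{1+t^2}$, define on $\mathbb R^6$

$$P(\xi)=\beta(s_1-1)+\beta(s_2-1)+\beta(\xi_5)+\beta(\xi_6)+\eta\chi(\xi)\big[W(z)+\xi_5h_5(z)+\xi_6h_6(z)\big].$$

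Fix $\eta\in(0,1/40)$ so small that $P$ is $1$-Lipschitz for the sup norm and all $\partial_{ii}P<0$. Every player receives the payoff $\mu^{-1}P(\mu^2x)$, where $\mu\in(0,1/4]$ will be small. The constants below are deterministic and do not depend on $\mu$.

We follow the rescaled profile $\xi=\mu^2x_n$. We start it at $s_1=s_2=1$, $\vartheta=10$, $\psi=0$ and $\xi_5=\xi_6=\mu$. For small $\mu$, all $x_0^i$ exceed $1$.

*Reduction to a perturbed flow.* The rescaled process has steps $\mu\gamma_n$ and mean field $(\xi_i\partial_iP)_i$. In the coordinates $Y=(s_1,s_2,z,\log\xi_5,\log\xi_6)$ on $\Omega$, this is the bounded Lipschitz field $\Phi$ given by

$$\dot s_k=s_k\beta'(s_k-1),\qquad \dot z_k=\frac\eta{s_k}\,\partial_{z_k}(W+\xi_5h_5+\xi_6h_6),\qquad \frac d{dt}\log\xi_j=\eta h_j(z)+\beta'(\xi_j).$$

Stop the process when it leaves $\Omega$. Until then, $Y_{n+1}-Y_n-\mu\gamma_n\Phi(Y_n)$ is the sum of a martingale difference bounded by $C\mu\gamma_n$ and a term $O(\mu\gamma_n^2)$. Let $r_n$ be the tail sums of these stopped errors. Apply Doob's inequality to the martingale with weights $(n+1)^{1/4}$, and sum by parts. With probability at least $1/2$, this gives

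$$|r_n|\le C\mu(n+1)^{-1/4}\quad\text{for all }n.$$

We work on this event. Let $y(t)$ interpolate $Y_n+r_n$ affinely at the times $t_n=\mu\sum_{k<n}\gamma_k$. Since $t_{n+1}\le\mu(1+\log(n+1))$, the path $y$ is within $C\mu e^{-t}$ of both $Y_n$ and $Y_{n+1}$ on $[t_n,t_{n+1}]$.

Consider the maximal time interval on which the coordinates of $y$ satisfy

$$\vartheta>9,\qquad|\psi|<\tfrac12,\qquad|s_1-1|+|s_2-1|+\xi_5+\xi_6<\sqrt\mu\,e^{-\eta t}.\tag{10}$$

For small $\mu$, these conditions hold at time $0$, and the process cannot leave $\Omega$ while they hold. On this interval, $\dot y=\Phi(y)+O(\mu e^{-t})$ almost everywhere. We show that each bound in (10) holds with room to spare.

*The spiral.* We have $\dot z=\eta\nabla W+O(\sqrt\mu\,e^{-\eta t})$. Therefore

$$\frac d{dt}e^\vartheta=\eta\,\frac{(1+\psi)^2}{r^2}+O\big(\sqrt\mu\,e^{\vartheta-\eta t}\big),$$

$$e^\vartheta\dot\psi=-\frac{2\eta\psi}{\rho^4}-\eta\,\frac{(1+\psi)^2}{r^2}+O\big(\sqrt\mu\,\rho^{-2}e^{\vartheta-\eta t}\big).$$

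Gronwall's lemma gives $e^\vartheta\le C(1+t)$. Also $8<1/\rho<\vartheta+1$, so both error terms are $O(\sqrt\mu)$. For small $\mu$ we obtain

$$\frac\eta8\le\frac d{dt}e^\vartheta\le3\eta,\qquad\text{and}\qquad\psi\dot\psi<0\ \text{ when }|\psi|\ge\tfrac14.$$

Thus $\vartheta$ increases and $|\psi|\le1/4$. The equation for $s_k$ contracts towards $1$ at rate at least $1/20$, so $|s_k-1|\le C\mu e^{-\eta t}$.

*Players 5 and 6.* Suppose $\vartheta(t)\ge\vartheta(0)+8$. Since $8>2\pi+1$, the path has crossed the sector of $h_j$ during its last $8$ radians. That crossing took time at least $e^{\vartheta(t)-8}/(3\eta)\ge e^{-8}t/24$. Hence $\int_0^th_j\le t-2t=-t$.

If instead $\vartheta(t)<\vartheta(0)+8$, then $t\le C$. Since $\beta'(\xi_j)\le0$, in both cases $\xi_j\le C\mu e^{-\eta t}$.

For small $\mu$, therefore, (10) holds for all time, and $\vartheta\to\infty$. The rescaled process approaches the circle $\{s_1=s_2=r=1,\ \xi_5=\xi_6=0\}$. This circle consists of zeroes, and $\max(\partial_5P,\partial_6P)=\eta>0$ on it. So it consists of other zeroes. ∎

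### A.4 Proof of results of Section 5

**Proof of Theorem 3a).** We use a local version of the potential of Dubey et al. (2006) and BBF. Changing the sign of all weights and aggregates if necessary, assume $\partial_{12}v_i>0$. Fix an integer $R$.

Choose a compact rectangle $Q_i$ that contains $[0,R]\times y_i([0,R]^N)$ in its interior. Take it small enough that, near $Q_i$, the function $\phi_i=\partial_1v_i$ satisfies $\partial_1\phi_i<0<\partial_2\phi_i$ and has an analytic zero curve.

The zero set of $\phi_i$ in $Q_i$, if nonempty, is a graph $y=h_i(t)$ over a compact interval $I_i$, possibly a point. The function $h_i$ is analytic near $I_i$, with $h_i'>0$. Extend it to a smooth function on $\mathbb R$ with $h_i'>0$, unchanged near $I_i$, and affine near $0$ if $0\notin I_i$.

If the graph ends before the right side of $Q_i$, it ends on the top side. If it begins after the left side, it begins on the bottom side. By monotonicity,

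$$\operatorname{sgn}\phi_i(t,y)=\operatorname{sgn}(y-h_i(t))\qquad\text{on }Q_i.$$

If $\phi_i$ has no zero in $Q_i$, the same identity holds for an increasing affine $h_i$ whose graph passes above or below $Q_i$. Consequently

$$P(x)=\frac12\sum_{i,j}\delta_{ij}x_ix_j-\sum_i\int_0^{x_i}h_i(t)\,dt$$

satisfies (2) on $[0,R]^N$, and $\partial_{ii}P=-h_i'<0$.

Let $p\in[0,R)^N$ be a zero. For each $i$, either $p_i\in I_i$ or $p_i=0$, so $P$ is analytic near $p$. If $g_i(p)=0$, then near $p$

$$|g_i(x)|=|\phi_i(x_i,y_i(x))-\phi_i(x_i,h_i(x_i))|\ge c\,|\partial_iP(x)|.$$

If $g_i(p)\ne0$, the bound $|g_i|\ge c|\partial_iP|$ near $p$ is trivial. So $p$ is tame and nondegenerate. The proof of Theorem 2c) therefore applies on $B\cap\{\sup_n\|x_n\|_\infty<R\}$. Take the union over $R$. ∎

**Proof of Theorem 3b).** By Theorem 1, it suffices to show that no equilibrium is resonant. Suppose that $p,\lambda,\omega$ satisfy Definition 1, and take any $i$ with $\omega_i\ne0$. This player is active. By (R2),

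$$\partial_{22}v_i\sum_j\delta_{ij}^2=\partial_{ii}u_i-\frac{2\lambda}{p_i}<0.$$

So $i$ has a neighbor, and $\partial_{22}v_i\ne0$.

Suppose that $i$ has two distinct neighbors $j$ and $k$.

- If they are not linked, (R3) reads $\omega_i\delta_{ij}\delta_{ik}\,\partial_{22}v_i=0$, which is false.
- If they are linked, put $a_l=\omega_l\,\partial_2v_l$. Then (R1) gives $a_i+a_j=a_j+a_k=a_k+a_i=0$. So $a_i=0$, contrary to the hypothesis on triangles.

Thus $i$ has exactly one neighbor $j$. By (R0),

$$\omega_j\,\partial_{ij}u_j=\Big(\frac\lambda{p_i}-\partial_{ii}u_i\Big)\omega_i\ne0.$$

Hence $\omega_j\ne0$, and $j$ also has exactly one neighbor. Then $\{i,j\}$ is a connected component, which is excluded. ∎

**Proof of Corollary 3.** The process converges to an equilibrium $p$ by Theorem 3a). If $N\le2$, the network is itself a clique and the description of $p$ is immediate.

Otherwise Theorem 3b) applies, since $\partial_2v_i=c>0$ for active players at equilibrium. Let $A_S$ be the adjacency matrix of the active players. Then $J_S=b''(r)\operatorname{diag}(p_i)(I+A_S)$, so stability forces $I+A_S$ to be positive semidefinite.

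On an induced path with three vertices, the quadratic form of $I+A_S$ takes the value $-1$ at $(1,-1,1)$. So the active players induce no such path, which means that they form disjoint cliques with no links between them. The last claim is Lemma 1 with $R=r$. ∎

**Proof of Proposition 2.** Put $s=x_1+x_2$ and $h(s)=\eta(s-2)e^{-s}-1$. For $\{i,j\}=\{1,2\}$, let

$$u_i(x)=\tfrac1{10}\big[3\log(1+s)+(x_i-x_j)h(s)\big].$$

On $X$ we have $|x_i-x_j|\le s$, so the terms containing $\eta$ decay exponentially in $s$, together with their derivatives. For small $\eta>0$, the following therefore hold on $X$:

- $\partial_{ii}u_i<0$, $\partial_{ij}u_i<0$ and $\partial_ju_i>0$;
- $u_i$ is $1$-Lipschitz for the sup norm;
- $g_i<0$ when $s\ge5$.

By Lemma 1 and Theorem 3a), a normalized process converges almost surely to a Nash equilibrium.

The diagonal is invariant. If the two signs agree, the explored profile is on the diagonal, where $u_1=u_2$. If they differ, exploration leaves $s$ unchanged, and both actions are multiplied by $1+\gamma_nh(s)/5$.

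On the diagonal,

$$10g_i=(2-s)\Big(\frac1{1+s}-\eta e^{-s}\Big),$$

so the only equilibrium there is $(1,1)$. The vector $(1,-1)$ is an eigenvector of $DG(1,1)$ with eigenvalue $h'(2)/5=\eta e^{-2}/5>0$. ∎
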